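# Layer Normalization Can Cause Loss Spikes That Neither Shrink with the Learning Rate nor Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory explains delayed loss spikes through batch normalization: a spike starts when the effective learning rate crosses a threshold, and growth of the weight norm then restores stability. Language models normalize each sample separately, and we show that this changes the picture. We study full-batch gradient descent in exact arithmetic, with no weight decay and no stabilizing constant in the normalizer. We identify *collapse points*, where the rest of the loss pushes one sample's pre-normalization activation to zero. Near a collapse point of any analytic network, there is an open set of initializations from which every sufficiently small learning rate $\eta$ gives order $1/\eta$ steps of monotone descent. This is followed by either a loss spike whose height is bounded below independently of $\eta$, or a gradient of order at least $1/\eta$. For linear models with a fixed scaling factor, we prove that the spikes need not end. Consider a clean dataset with an isolated token and a suitable local minimum. We add two samples of arbitrarily small weight. Then, at every learning rate and for almost every initialization in an open set, the loss infinitely often returns close to the clean minimum and infinitely often jumps by a constant in one step. With batch normalization and a fixed scaling factor, the loss always converges.

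**Keywords:** Loss Spikes, Layer Normalization, Edge of Stability, Delayed Bifurcation

## 1 Introduction

Loss spikes are a costly failure mode in the pretraining of large language models (Chowdhery et al. 2023; Takase et al. 2023). They often arrive after a long period of stable descent. Two natural responses are to lower the learning rate and to wait for training to stabilize.

Existing theory supports both responses. The descent lemma excludes spikes for a smooth loss and a small learning rate. At larger learning rates, oscillations tend to reduce the sharpness that caused them (Cohen et al. 2021; Damian et al. 2022). For a smooth scale-invariant loss, growth of the weight norm tunes the effective learning rate automatically (Arora et al. 2018).

Our starting point is the work of Gao et al. (2026), who conjecture that normalization layers are responsible for delayed spikes. For whitened batch-normalized linear regression, they prove that no spike occurs below a learning rate threshold. They also give conditions for a delayed *Rising Edge*, a period in which the direction of the weights deteriorates. Norm growth then forces a *Falling Edge*.

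The models that motivate their conjecture use layer normalization (Ba et al. 2016) or RMSNorm (Zhang and Sennrich 2019). We ask whether the threshold and the eventual stabilization carry over to these layers, and find that both can fail. Batch normalization divides by a norm of the weights, which gradient descent keeps away from zero. Layer normalization divides by the norm of one activation, which other samples can keep pushing toward zero while the weights grow. Our contributions are as follows.

- **Small learning rates do not remove the instability.** From an open set near any collapse point of an analytic network, every small learning rate gives a delayed spike of fixed height or a gradient explosion (Theorem 2). In overparameterized binary classification with a normalized head, one pair of conflicting samples creates collapse points at nearly optimal loss (Corollary 3).
- **Self-stabilization fails near collapse points.** For linear models with a fixed scaling factor, almost every trajectory that stays near a collapse point has infinitely many jumps in one sample's loss. The lower bound on their size depends only on the loss function (Theorem 4). Three samples in the plane already prevent convergence to the optimal loss, for every learning rate and almost every initialization (Corollary 5).
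- **Two rare samples can cause perpetual spikes.** For the same models, we give a class of datasets with an isolated token on which the loss spikes and recovers forever, almost everywhere in an open set of initializations. This result makes no assumption on the trajectory (Theorem 6).

All results concern exact full-batch gradient descent without a stabilizing constant in the normalizer. Section 6 discusses these restrictions.

## 2 Related Work

**Theoretical Studies on Normalization.** Arora et al. (2018) and Cai et al. (2019) prove convergence under batch normalization for arbitrary weight learning rates. Gao et al. (2026), the closest work to ours, describe the transient spikes that can precede convergence. The smoothness assumption of Arora et al. (2018) fails for layer normalization. We show that gradient descent can be attracted to the places where it fails, so that the loss does not converge.

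Persistent instability is known when normalization is combined with weight decay (Lobacheva et al. 2021; Ahn et al. 2022; Lyu et al. 2022; Li et al. 2026). There the optimizer shrinks the weights, whereas in our linear models the weight norm never decreases. It is also known that small inputs to layer normalization amplify gradients (Xiong et al. 2020; Takase et al. 2023). We prove that training itself can make these inputs small, and that spikes follow.

**Edge of Stability.** Damian et al. (2022) describe self-stabilization by an oscillator with a conserved energy. Berthier (2026) formally computes the slow drift of this energy in a model problem, and observes that an exponentially small oscillation can postpone stabilization. We prove that near a collapse point of our linear models, small oscillations almost never remain small. Our proof uses volume expansion in place of an energy. To control exponentially small amplitudes we use the method of Neishtadt (1987) for delayed bifurcations; see Baesens (1991) for maps. Lemma 7 is a version of that classical construction.

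## 3 Problem Setup

**Dataset.** Sample $i\in[n]$ has an input $x_i\in\mathbb R^d\setminus\{0\}$, a unit target $a_i\in\mathbb R^k$ with $k\ge2$, and a weight $p_i>0$. The weights sum to one. Binary labels $y_i\in\{\pm1\}$ with a unit readout $a$ correspond to $a_i=y_ia$.

**Linear Model and Risk.** For $W\in\mathbb R^{k\times d}$, let
$$\ell_i(W)=\psi\Big(\frac{\langle a_i,Wx_i\rangle}{\|Wx_i\|}\Big),\qquad \mathcal R(W)=\sum_ip_i\ell_i(W).$$
This is RMSNorm. Layer normalization is the same operation on the subspace of centered vectors. The following assumption is in force throughout.

**Assumption 1.** *The function $\psi$ is analytic near $[-1,1]$, with $\psi'<0$ and $\psi''\ge0$ on $[-1,1]$.*

Regression of the normalized output on $a_i$ gives $\psi(c)=1-c$. A scaling factor $\alpha>0$ gives the logistic loss $\psi(c)=\log(1+e^{-\alpha c})$ and, for $\alpha<1$, the square loss $\psi(c)=(1-\alpha c)^2/2$.

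**General Networks.** For a network with parameters $u$, let $z(u)\in\mathbb R^k$ be the input of one normalization layer on one sample. The risk has the form
$$\mathcal R(u)=\Phi\big(z(u)/\|z(u)\|,\,u\big).$$
We set $\mathcal R=+\infty$ where $z=0$. The vector $u$ may include trainable scaling factors and readouts.

**Gradient Descent.** We study $u_{t+1}=u_t-\eta\nabla\mathcal R(u_t)$ and write $\mathcal R_t=\mathcal R(u_t)$. A prime on a state variable denotes its value after one step, and $\Delta$ denotes its increment. Matrix parameters carry the Frobenius norm. In the linear model, scale invariance gives
$$\|W_{t+1}\|^2=\|W_t\|^2+\eta^2\|\nabla\mathcal R(W_t)\|^2.\tag{1}$$

## 4 Main Results

We first record the baseline, which follows from the argument of Arora et al. (2018).

**Proposition 1 (Batch Normalization).** *Let $\Sigma\succ0$, and let the risk be a smooth function of the normalized rows $w_j/\|w_j\|_\Sigma$ of $W$. For every initialization with nonzero rows and every $\eta>0$, the sequence $\mathcal R_t$ converges. It is nonincreasing if $\eta$ is small enough.*

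With layer normalization, spikes arise from ***the collapse of a single activation***.

**Definition 1 (Collapse Point).** *Let $z$ be analytic near $\bar u$, and let $\Phi$ be analytic on the unit sphere times a neighborhood of $\bar u$. We call $\bar u$ a collapse point if:*

1. *$z(\bar u)=0$ and $Dz(\bar u)$ has rank $k$.*
2. *$\Phi(\cdot,\bar u)$ has a unique minimizer on the sphere, with positive definite Hessian. Write $a(u)$ for its continuation and $\bar{\mathcal R}(u)=\Phi(a(u),u)$.*
3. *On the manifold $\mathcal M=\{u:z(u)\in\mathbb Ra(u)\}$, the tangential gradients of $\bar{\mathcal R}$ and $\langle z,a\rangle$ have positive inner product at $\bar u$.*

The last condition says that descent shortens $z$ once $z$ points in its preferred direction. In the linear model, $\bar W$ is a collapse point of sample 1 exactly when
$$\bar Wx_1=0,\qquad \bar Wx_i\neq0\ \ (i\ge2),\qquad \Big\langle\sum_{i\ge2}p_i\nabla\ell_i(\bar W),\,a_1x_1^T\Big\rangle>0.\tag{2}$$
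In that case $\bar{\mathcal R}=p_1\psi(1)+\sum_{i\ge2}p_i\ell_i$.

### 4.1 Spikes at Small Learning Rates

**Theorem 2 (Condition of Spike).** *Let $\bar u$ be a collapse point. There is $h>0$ such that every neighborhood $\mathcal N$ of $\bar u$ contains a nonempty open set $U$ with the following property. For every $u_0\in U$ and all sufficiently small $\eta$, there are times $t_1=\Theta(1/\eta)$ and $t_2\in(t_1,t_1+O(\eta^{-1/2})]$ such that:*

1. ***Stable descent.*** *Up to time $t_1$, the iterates stay in $\mathcal N$ and the risk decreases. Moreover $\mathcal R_{t_1}=\bar{\mathcal R}(u_{t_1})+O(\eta)$.*
2. ***Spike or explosion.*** *Either $\mathcal R_{t_2}\ge\mathcal R_{t_1}+h$, or $\|\nabla\mathcal R(u_{t_2-1})\|\ge h/\eta$.*

Lowering $\eta$ therefore postpones the event, while $h$ stays fixed. Collapse points occur in deep networks under a simple condition.

**Corollary 3 (Overparameterized Classification).** *Consider binary labels and inputs $x_i=f_i(\vartheta)$ computed by an analytic backbone, with $W$ and $\vartheta$ both trained. Suppose that at some $\bar\vartheta$ the $f_i$ are linearly independent and $y_iy_j\langle f_i,f_j\rangle<0$ for some pair. Then there are collapse points at which $\bar{\mathcal R}$ is arbitrarily close to the global minimum $\psi(1)$.*

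*The same holds for a frozen backbone, and there the sign condition is necessary. If all $y_iy_j\langle f_i,f_j\rangle\ge0$ and $W_0$ classifies every sample correctly, then $\mathcal R_t$ is nonincreasing for all small $\eta$.*

### 4.2 Spikes That Never Stop

We now consider the linear model. Below, $h_\psi>0$ depends only on $\psi$. It does not depend on the data, the dimensions or the learning rate.

**Theorem 4 (Failure of Self-Stabilization).** *Every compact set of unit-norm collapse points of sample 1 has a neighborhood $\mathcal N$ in the unit sphere such that, for every $\eta>0$ and almost every $W_0$:*

1. *If $W_t/\|W_t\|\in\mathcal N$ for all large $t$, then $\|W_t\|\to\infty$, and $\ell_1(W_{t+1})-\ell_1(W_t)\ge h_\psi$ for infinitely many $t$.*
2. *If $W_t/\|W_t\|$ converges to any collapse point $\bar W$ of sample 1, then*
$$\liminf_t\mathcal R_t=\bar{\mathcal R}(\bar W),\qquad\limsup_t(\mathcal R_{t+1}-\mathcal R_t)\ge p_1h_\psi.$$

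The jumps persist although the effective learning rate $\eta/\|W_t\|^2$ tends to zero. When all nearly optimal parameters lie near collapse points of one sample, this has a global consequence.

**Corollary 5 (Three Samples in the Plane).** *Let $\psi$ be strictly convex. Take three binary samples in $\mathbb R^2$ with weights $\frac12,\frac14,\frac14$, such that the origin is interior to the convex hull of the $y_ix_i$. There is $c>0$ such that, for every $\eta>0$ and almost every $W_0$,*
$$\limsup_t\mathcal R_t\ge\inf\mathcal R+c.$$

Our last theorem establishes both the spikes and the recoveries without any hypothesis on the trajectory. Write $W=(z,V)$, where $z$ is the first column. The *clean dataset* has two parts:

- an isolated token $e_1$, with target $a$ and weight $p\in(0,1)$;
- a bulk of samples orthogonal to $e_1$, with total weight $1-p$ and average loss $B(V)$.

**Assumption 2.** *The function $B$ has a unit-norm local minimizer $\bar V$, strict up to scaling, at which no bulk activation vanishes. Moreover $\operatorname{rank}\bar V\ge2$ and $\bar V^Ta\ne0$.*

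The clean risk has local minimizers $(sa,\bar V)$, $s>0$, with value $\mathcal R^\circ=p\psi(1)+(1-p)B(\bar V)$.

**Theorem 6 (Perpetual Spikes).** *Under Assumption 2, there are two samples with the following property. Fix $\varsigma>0$. Give each of the two samples weight $\lambda/2$ and the clean dataset weight $1-\lambda$, where $\lambda>0$ is sufficiently small. Then there are a constant $C$ and an open cone $U$ containing all $(sa,\bar V)$, $s>0$, such that for every $\eta>0$ and almost every $W_0\in U$ with $\|V_0\|^2>C\eta$,*
$$\liminf_t\mathcal R_t\le\mathcal R^\circ+\varsigma,\qquad\limsup_t(\mathcal R_{t+1}-\mathcal R_t)\ge ph_\psi-\varsigma.$$

Two observations follow.

- The condition $\|V_0\|^2>C\eta$ asks for a *small* initial effective learning rate. In this regime the batch-normalized loss is monotone.
- Six samples suffice. Take $k=2$, $\psi(c)=1-c$, and bulk inputs $e_2,e_3,e_2+e_3$ with targets $(1,0),(0,1),(1,1)/\sqrt2$. Then $\mathcal R^\circ=0$, so the ratio of the spike height to the recovered loss can be made arbitrarily large.

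## 5 Proof Overview

Write $z=\rho a+b$ with $b\perp a$. Near a collapse point, $\rho$ decreases slowly while the curvature in $b$ grows like $\rho^{-2}$. The edge of stability is therefore reached at $\rho\asymp\sqrt\eta$, however small $\eta$ is. The loss depends on $b/\rho$, so an oscillation of size $\sqrt\eta$ then changes it by a constant.

### 5.1 Delay and Drift

The first lemma finds a center $\sigma$ for the oscillation, up to an exponentially small error.

**Lemma 7 (Delay).** *Let $(b,s)\mapsto(Y(b,s),\,s+S(b,s))$ be holomorphic on $\{\|b\|<r_1,\ \|s-s_0\|<2r_0\}$ and real at real points, with $\|Y\|,\|S\|\le M$. Let $N(s)=(I-\partial_bY(0,s))^{-1}$ and $M_1\ge1$. Suppose that*
$$\|S(0,s)\|\le\varepsilon,\qquad\|Y(0,s)\|+\|\partial_bS(0,s)\|\le M\varepsilon,\qquad\|N(s)\|\le M_1.$$
*Starting from $\sigma_0=0$, define*
$$E_j(s)=Y(\sigma_j(s),s)-\sigma_j\big(s+S(\sigma_j(s),s)\big),\qquad\sigma_{j+1}=\sigma_j+NE_j.$$
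*Let $\varepsilon$ be small in terms of $M,M_1,r_0,r_1$, and let $j\le r_0/(10M_1\varepsilon)$. Then $\sigma=\sigma_j$ satisfies $\|\sigma\|\le2MM_1\varepsilon$ and $\|E_j\|\le2^{-j}M\varepsilon$ on $\|s-s_0\|<r_0$.*

*If $\|b\|<r_1/2$ and $s,s'$ are within $r_0/2$ of $s_0$, then $\xi=b-\sigma(s)$ obeys*
$$\xi'=Y(\sigma+\xi,s)-Y(\sigma,s)+E_j(s)+O\big(\varepsilon(\|\xi\|+\varepsilon)\|\xi\|\big).\tag{3}$$

The second lemma shows that a small oscillation cannot stop the decrease of $\rho$ away from the edge of stability.

**Lemma 8 (Drift).** *Suppose $\rho,\rho',\varepsilon>0$ and $\rho'-\rho\le M\|b\|^2/\rho^3-\varepsilon$. Let $\delta\in(0,1]$ and $f\ge0$.*

1. *Suppose $\|b'\|\le(1-\delta/\rho^2)\|b\|+f$, $\delta<\rho^2$, and $\max(\varepsilon,M\|b\|^2/\rho^3)\le\rho$. Then $H_+=\rho^2+3M\|b\|^2/\delta$ satisfies $\Delta H_+\le-\rho\varepsilon+3M\rho^2f^2/\delta^2$.*
2. *Suppose $\|b'\|\ge(1+\delta/\rho^2)\|b\|-f$ and $\rho\le1$. Then $H_-=\rho-2M\|b\|^2/\delta^2$ satisfies $\Delta H_-\le-\varepsilon+2Mf^2/\delta^3$.*

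### 5.2 Small Learning Rates

Each mode of $b$ is exponentially contracted before it reaches its stability threshold. It therefore crosses the threshold without stopping $\rho$. Unless a spike or explosion occurs first, the orbit passes every threshold and all modes become unstable. Lemma 8(2) then shows that $\|b\|/\rho$ cannot remain small. Appendix B gives the details.

### 5.3 Perpetual Spikes

Rotate the inputs and rescale $x_1$ so that $x_1=e_1$. Put $a=a_1$ and divide $W$ by $\sqrt{\eta p_1|\psi'(1)|}$. Gradient descent becomes the unit-step map $F$ for the loss $\varphi(z)+G(z,V)$, where
$$\varphi(z)=\frac{\psi(\cos\theta)}{|\psi'(1)|},\qquad G=\frac{\sum_{i\ge2}p_i\ell_i}{p_1|\psi'(1)|},\qquad\theta=\angle(z,a).$$
The learning rate has disappeared. Define
$$r=\|z\|,\quad R=\|V\|,\quad g=\nabla_zG=\varepsilon a+g^\perp,\quad\omega=\frac{\psi'(\cos\theta)}{\psi'(1)}\ge1,$$
with $g^\perp\perp a$. Then $-\nabla\varphi=\omega(a-\cos\theta\,z/r)/r$. Together with Euler's identity $\langle\nabla_VG,V\rangle=-\langle g,z\rangle$, this gives
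$$\rho'=\rho+\frac{\omega\sin^2\theta}{r}-\varepsilon,\qquad R'^2=R^2+2\langle g,z\rangle+\|\nabla_VG\|^2.\tag{4}$$
For $\rho>0$, put $q=\tan^2\theta$, $m=\omega\cos^3\theta$ and $\kappa=\psi''(1)/|\psi'(1)|\ge0$. Then
$$\rho'=\rho+\frac{mq}{\rho}-\varepsilon,\qquad b'=\Big(1-\frac m{\rho^2}\Big)b-g^\perp,\qquad m=1+\frac{\kappa-3}2q+O(q^2).\tag{5}$$

Let $K$ be a compact set of unit matrices $V$ for which $(0,V)$ is a collapse point. When $V/R\in K$ and $r/R$ is small, homogeneity gives
$$\varepsilon\asymp1/R,\qquad\nabla^jG=O(R^{-j}).\tag{6}$$
The derivative bounds also hold on complex balls of radius proportional to $R$. Along orbits in this region, $R_t^2=O(1+t)$, so $\sum_t\varepsilon_t=\infty$.

Constants in terms that decay with $R$ may depend on the data and on $K$, and $o(1)$ refers to $R\to\infty$. We fix a small $\delta$ and then $\tau_0=\tan\theta_0$ with $\tau_0^2\ll\delta^3$. *These two numbers depend only on $\psi$.* The edge of stability is at $\rho_*=1/\sqrt2$. For a large $R_K$, define
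$$Q=\{|\rho-\rho_*|\le\delta,\ \theta\le\theta_0,\ V/R\in K,\ R\ge R_K\},\qquad\mu=m/\rho^2-1.$$

**The Transition from *Falling Edge* to *Rising Edge*.** An orbit could try to remain in $Q$ by balancing the force $\varepsilon$ with an oscillation $q\asymp\varepsilon$. Such an oscillation expands volume.

**Lemma 9 (Volume Expansion).** *On $Q$, the map $F$ is injective and*
$$\log|\det DF|\ge(k-1)\log\mu+3q-O(R^{-2}).$$

Lemma 7 lets us telescope the first term, while the second sums to at least a multiple of $\sqrt T$ over $T$ steps. The available volume grows only polynomially in $T$. This yields the main lemma.

**Lemma 10 (Almost No Orbit Stays Quiet).** *There are $\nu,R_K>0$ such that the following set is null: the points with $r\le\nu R$ whose orbit satisfies $\theta_t\le\theta_0$, $V_t/R_t\in K$ and $R_t\ge R_K$ for all $t\ge0$.*

**Lemma 11 (The Rise Is Abrupt).** *Suppose $\theta_{t_a}<\theta_0/2$ and $\theta_{t_b}>\theta_0$ for some $t_a<t_b$, and $r\|g\|\le\frac12\sin^2(\theta_0/2)$ on $[t_a,t_b)$. Then one of these steps increases $\ell_1$ by at least $h_\psi$.*

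**The Transition from *Rising Edge* to *Falling Edge*.** While the sample is misaligned, the quantity $\Lambda=2r+\rho\in[r,3r]$ grows. An orbit that stays near collapse must therefore realign.

**Lemma 12 (Recovery).** *For every $\theta_1>0$ there is $\nu>0$ such that the following holds when $V/R\in K$ and $0<r\le\nu R$. We have $\|\nabla\varphi+g\|\ge\varepsilon/6$, and if $\theta\ge\theta_1$ then $\Delta\Lambda\ge\varepsilon/2$.*

## 6 Conclusion

Under layer normalization, stability depends on individual activation norms, and growth of the weights does not protect them. A conflict between samples can then cause spikes at arbitrarily small learning rates and, in linear models, at arbitrarily late times.

Our results are theoretical, and we do not show that this mechanism dominates in actual pretraining. We also do not optimize the constants $h$ and $h_\psi$. The infinite-horizon theorems fix the scaling factor and use no stabilizing constant. By continuity, any finite number of their spikes survives a sufficiently small stabilizing constant, but we make no infinite-horizon claim in that case. The proofs use exponentially small amplitudes, so rounding or minibatch noise may change the heights. The frequency of the spikes and the simultaneous collapse of several samples remain open.

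## Appendix A Proofs of Proposition 1 and Lemmas 7 and 8

**Proof of Proposition 1.** Each row moves orthogonally to itself, so its norm does not decrease along a step. The $(i,j)$ block of the Hessian is $O(1/(\|w_i\|\|w_j\|))$. Hence
$$\mathcal R_{t+1}\le\mathcal R_t-\eta\sum_j\Big(1-\frac{C\eta}{\|w_{j,t}\|^2}\Big)\|\nabla_{w_j}\mathcal R(W_t)\|^2.$$
This proves monotonicity for small $\eta$. For general $\eta$, a row of bounded norm has summable squared gradients, by (1) applied to that row. Every other row eventually contributes a nonpositive term. The positive increments of the bounded sequence $\mathcal R_t$ are thus summable, so it converges. □

**Proof of Lemma 7.** Let $B_j$ be the ball of radius $2r_0-10M_1j\varepsilon$ about $s_0$. We prove by induction that $\mathcal E_j=\sup_{B_j}\|E_j\|\le2^{-j}M\varepsilon$. This holds for $j=0$.

If it holds up to $j$, then $\|\sigma_j\|,\|\sigma_{j+1}\|\le2MM_1\varepsilon$ on $B_j$. For $b$ of this size, $\partial_bS=O(\varepsilon)$ and $\|S\|\le2\varepsilon$. Write $w=NE_j$ and $S_j=S(\sigma_j(s),s)$. Since $E_j+\partial_bY(0,s)w-w=0$,
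$$\begin{aligned}E_{j+1}={}&\big[Y(\sigma_{j+1},s)-Y(\sigma_j,s)-\partial_bY(0,s)w\big]-\big[w(s+S_{j+1})-w(s)\big]\\&-\big[\sigma_j(s+S_{j+1})-\sigma_j(s+S_j)\big].\end{aligned}$$
The first bracket is $O(\varepsilon)\mathcal E_j$. For $s\in B_{j+1}$, all arguments are at distance at least $8M_1\varepsilon$ from the boundary of $B_j$. Cauchy's estimate gives $\|Dw\|\le\mathcal E_j/(8\varepsilon)$ and $\|D\sigma_j\|\le M/4$ there. So the second bracket has norm at most $\mathcal E_j/4$, and the third is $O(\varepsilon)\mathcal E_j$. Hence $\mathcal E_{j+1}\le\mathcal E_j/2$.

The remainder in (3) is $\sigma(s+S(\sigma,s))-\sigma(s+S(\sigma+\xi,s))$. It has the stated size because $D\sigma=O(\varepsilon)$ on the ball of radius $3r_0/4$, and $\partial_bS=O(\|b\|+\varepsilon)$. □

**Proof of Lemma 8.** Put $w=M\|b\|^2/\rho^3$.

(1) Convexity of the square gives $\|b'\|^2\le(1-\delta/\rho^2)\|b\|^2+\rho^2f^2/\delta$. Also $\rho'^2\le(\rho+w-\varepsilon)^2\le\rho^2+3\rho w-\rho\varepsilon$. Add $3M/\delta$ times the first inequality to the second.

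(2) We have $(1+\delta/\rho^2)^2\|b\|^2\le(1+\delta)\|b'\|^2+(1+1/\delta)f^2$. Since $\rho,\delta\le1$, this yields
$$\|b'\|^2-\|b\|^2\ge\frac{\delta^2\|b\|^2}{2\rho^3}-\frac{f^2}{\delta}.$$
Multiply by $2M/\delta^2$ and subtract from $\Delta\rho\le w-\varepsilon$. □

## Appendix B Detailed Proof for Small Learning Rates

### Proof of Theorem 2

**Coordinates.** Let $b(u)\in\mathbb R^{k-1}$ be the components of $z(u)$ in an analytic orthonormal frame of $a(u)^\perp$. Thus $\mathcal M=\{b=0\}$. Choose analytic coordinates $(\rho,v)$ on $\mathcal M$ that vanish at $\bar u$, with $\rho=\langle z,a\rangle$. Extend them by nearest-point projection onto $\mathcal M$.

Then $(b,\rho,v)$ are analytic coordinates near $\bar u$. The gradients of $\rho,v$ have inner products $O(\|b\|)$ with those of $b$. Definition 1 gives $\langle\nabla\rho,\nabla\bar{\mathcal R}\rangle(\bar u)=2\gamma>0$.

We have $\langle z,a\rangle=\rho+\langle l(u),b\rangle$ with $l$ analytic. On the cone $\{\rho>0,\ \tau:=\|b\|/\rho\le\tau_0\}$, for a small $\tau_0$ chosen in this proof, it follows that
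$$\mathcal R=\bar{\mathcal R}(u)+\Psi(b/\rho,u),\qquad\Psi(y,u)=\tfrac12y^TH(u)y+O(\|y\|^3),$$
where $\Psi$ is analytic and $H\succ0$. After a linear change of $b$, we may assume that at $\bar u$ we have $Db\,Db^T=I$ and $H=A=\operatorname{diag}(A_j)$. Outside the cone, the direction of $z$ is bounded away from $a(u)$. Uniqueness of the minimizer gives $h_1=h_1(\tau_0)>0$ with
$$\mathcal R\ge\bar{\mathcal R}+h_1\quad\text{outside the cone, near }\bar u.\tag{B1}$$

**One step.** Put $\varepsilon=\sqrt\eta$ and divide $b,\rho,v$ by $\varepsilon$. We work within a small distance $d_0$ of $\bar u$. Constants in this paragraph do not depend on $\tau_0,d_0,\varepsilon$. With gradients taken of the unscaled coordinates, on the cone we have
$$\varepsilon\nabla\mathcal R=\rho^{-1}\big(Db^T-\nabla\rho\,(b/\rho)^T\big)\partial_y\Psi+\varepsilon\nabla\bar{\mathcal R}+O(\varepsilon\tau^2).$$
In a step of length at most $d_0$, a rescaled coordinate $w$ changes by $-\langle\nabla w,\varepsilon\nabla\mathcal R\rangle+O(\varepsilon\|\varepsilon\nabla\mathcal R\|^2)$. Therefore
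$$\begin{aligned}\Delta b&=-Ab/\rho^2+O\big((\tau_0+d_0)\tau/\rho+\varepsilon+\varepsilon\tau^2/\rho^2\big),\\ \Delta\rho&=\|\nabla\rho\|^2\langle b/\rho,\partial_y\Psi\rangle/\rho-2\gamma\varepsilon+\varepsilon\,O\big(\tau_0+d_0+\varepsilon+\tau^2/\rho^2\big),\\ \Delta v&=O\big(\tau^2/\rho+\varepsilon+\varepsilon\tau^2/\rho^2\big).\end{aligned}\tag{B2}$$

Let $h\le d_0$. Call a step *tame* if both endpoints lie in the cone and $\|u'-u\|\le h$. In such a step $\varepsilon\tau/\rho=O(d_0+\varepsilon^2)$. The first line of (B2) then gives
$$\tau/\rho\le C(\|\Delta b\|+\varepsilon)\le C(\tau_0(\rho+\rho')+\varepsilon).$$
The second gives $|\Delta\rho|\le C(\tau/\rho+\varepsilon)$. For small $\tau_0$, we conclude that $\tau/\rho+|\Delta\rho|\le C(\tau_0\rho+\varepsilon)$. Considering $\rho\le1$ and $\rho\ge1$ separately shows that $\tau/\rho=O(\tau_0+\varepsilon)$. Tame steps therefore satisfy
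$$\begin{gathered}b'=(I-A/\rho^2)b+O\big((\tau_0+d_0)\|b\|/\rho^2+\varepsilon\big),\\ c\tau^2/\rho-3\gamma\varepsilon\le\Delta\rho\le C\tau^2/\rho-\gamma\varepsilon,\qquad\|\Delta v\|\le C(\tau^2/\rho+\varepsilon).\end{gathered}\tag{B3}$$
By (B2), these bounds also hold for any step that starts in the cone with $\rho\ge1$. Summing over $T$ consecutive steps gives
$$\|v_{t+T}-v_t\|\le C(|\rho_{t+T}-\rho_t|+\varepsilon T).\tag{B4}$$

**Step 1: stable descent.** In unscaled coordinates, let
$$U=\{0<\rho<d_1,\ \|b\|<\tau_0\rho,\ \|v\|<d_1\},$$
where $d_1$ is small in terms of $\tau_0,d_0,\mathcal N$. Return to rescaled coordinates. Let $\rho_+$ be a large constant, and let $t_1$ be the first time with $\rho<\rho_+$.

While $\rho\ge\rho_+$, we have $\|b'\|\le(1-c/\rho^2)\|b\|+C\varepsilon$ and $\rho'\ge\rho-3\gamma\varepsilon$. If $\varepsilon\rho\le2d_1$, these bounds preserve the cone. Lemma 8(1) also gives $\Delta H_+\le-\gamma\rho\varepsilon/2$. Since $\rho^2\le H_+\le4\rho^2$, the quantity $\sqrt{H_+}$ falls by at least $\gamma\varepsilon/8$ per step.

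By induction and (B4), these steps are tame, $\rho_t\le2\rho_0$, and $\|u_t-\bar u\|=O(d_1)$. Since $\rho_0\asymp1/\varepsilon$, and $\rho$ falls by at most $3\gamma\varepsilon$ per step, $t_1\asymp1/\eta$.

The Hessian along each step is $O((\varepsilon\rho)^{-2})$. For large $\rho_+$ its norm is at most $1/\eta$, so the risk decreases. The last $\lfloor1/(3\gamma\varepsilon)\rfloor$ steps start at $\rho\in[\rho_+,\rho_++1]$ and contract $b$ uniformly. Hence $b_{t_1}=O(\varepsilon)$, which proves part 1.

During subsequent tame steps, the monotonicity of $H_+$ above $\rho_+$ keeps $\rho\le3\rho_+$. By (B4), any $O(1/\varepsilon)$ such steps move $u$ by only $O(\varepsilon)$.

**Step 2: passing the stability thresholds.** Call a level $\rho^\circ>0$ *reached* if there is $C^\circ$ with the following property. For all sufficiently small $\tau_0,d_0$, and then all sufficiently small $\varepsilon$, an orbit as above whose steps up to time $t_1+C^\circ/\varepsilon$ are tame falls below $\rho^\circ$ by that time. The level $\rho_+$ is reached. Let $\bar\rho$ be the infimum of the reached levels, and suppose that $\bar\rho>0$.

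Split the coordinates of $b$ into a $+$ block, where $A_j>2\bar\rho^2$, and the remaining $-$ block. Either may be empty. Choose $\beta\in(0,1)$ and a small $\delta_0$ so that on $J=[\bar\rho-\delta_0,\bar\rho+3\delta_0]$ the multipliers $|1-A_j/\rho^2|$ are at least $1+2\beta$ in the $+$ block and at most $1+\beta/2$ in the $-$ block.

Let $t_*$ be the first time below the reached level $\bar\rho+\delta_0$. Enlarging $C^\circ$, we may assume that all steps considered below are tame. They number $O(\delta_0/\varepsilon)$ and have $\rho\in J$. So $v$ stays within $O(\delta_0)$ of $v_{t_*}$.

Apply Lemma 7 with $s=(\rho,v)$, center $(\bar\rho,v_{t_*})$, and a fixed multiple of $\varepsilon$. The rescaled map is holomorphic and bounded on a fixed complex neighborhood. The computation of (B2) shows that:

- $S$ is a term vanishing to second order at $b=0$, plus $\varepsilon$ times a bounded holomorphic function;
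- $Y(0,s)=O(\varepsilon)$ and $I-\partial_bY(0,s)=A/\rho^2+O(d_0+\varepsilon)$.

The radii and bounds do not depend on $\delta_0,\tau_0,d_0$. For small $\delta_0$, (3) therefore gives
$$\xi'=(I-A/\rho^2)\xi+O\big((\tau_0+d_0+\varepsilon)\|\xi\|\big)+O(e^{-c_0/\varepsilon})\tag{B5}$$
with $c_0>0$. Put $E=e^{-c_1/\varepsilon}$, where $0<c_1<\min(c_0,\beta\delta_0/(12\gamma))$.

We claim that $\|\xi^+\|\le X:=\max(\|\xi^-\|,E)$ at the times under consideration with $\rho\in[\bar\rho-\delta_0/2,\bar\rho+2\delta_0]$. Otherwise, by (B5), the reverse inequality persists and $\|\xi^+\|$ grows by a factor at least $1+\beta$ per step while $\rho\in J$. It would exceed $1$ within $\lceil2c_1/(\beta\varepsilon)\rceil$ steps. During this time $\rho$ falls by less than $\delta_0/2$. By geometric growth, it rises by at most $C\sum\|b\|^2=O(\tau_0^2/\beta+\varepsilon)$. So $\rho$ does stay in $J$, and we contradict $\|\xi\|=O(\tau_0+\varepsilon)$. This proves the claim.

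The $\lfloor\delta_0/(3\gamma\varepsilon)\rfloor$ steps before $t_*$ start at $\rho\in[\bar\rho+\delta_0,\bar\rho+2\delta_0]$. There the $-$ multipliers are uniformly below $1$. By the claim and (B5), $X$ contracts geometrically until it equals $E$. Thus $X_{t_*}\le e^{-c_2/\varepsilon}$, with $c_2>0$ independent of small $\tau_0,d_0$.

Take $\delta_1\le\delta_0/2$. While $\rho\in[\bar\rho-\delta_1,\bar\rho+\delta_0]$, the quantity $X$ grows by a factor at most $1+C(\delta_1+\tau_0+d_0)+o(1)$. Choose $\delta_1,\tau_0,d_0$ so that
$$C(\delta_1+\tau_0+d_0)\,\frac{4\delta_0}{\gamma}<\frac{c_2}2.$$
For up to $4\delta_0/(\gamma\varepsilon)$ steps after $t_*$ in this interval, $X$ remains exponentially small. Hence $b=O(\varepsilon)$ and $\Delta\rho\le-\gamma\varepsilon/2$. The orbit therefore falls below $\bar\rho-\delta_1$ within that time. This contradicts the definition of $\bar\rho$, so every positive level is reached.

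**Step 3: the spike.** By (B3), there are constants $\rho_-,c\in(0,1)$ such that tame steps with $\rho\le\rho_-$ satisfy $\|b'\|\ge(1+c/\rho^2)\|b\|-C\varepsilon$. Lemma 8(2) gives $\Delta H_-\le-\gamma\varepsilon/2$ for these steps. For small $\tau_0$, we have $\frac34\rho\le H_-\le\rho$ on the part of the cone with $\rho\le3\rho_+$.

The level $\rho_-/2$ is reached. From then on, tame steps keep $\rho\le\rho_-$ and would make $H_-$ negative within $O(1/\varepsilon)$ steps. This is impossible. Hence the first step that is not tame ends at a time $t_2\le t_1+O(1/\varepsilon)$.

If this step is longer than $h$, the gradient norm exceeds $h/\eta$. Otherwise it ends outside the cone, and (B1) gives $\mathcal R_{t_2}\ge\mathcal R_{t_1}+h_1-Ch-O(\varepsilon)$. Choosing $h$ small in terms of $h_1$ and $d_0$ completes the proof. □

### Proof of Corollary 3

Let $\tilde f_i=y_if_i(\bar\vartheta)$, and assume $\langle\tilde f_1,\tilde f_2\rangle<0$. By independence, choose $\bar W$ with $\bar W\tilde f_1=0$, with $\bar W\tilde f_i=a$ for $i\ge3$, and with $\bar W\tilde f_2$ a unit vector at a small angle $\beta>0$ from $a$. The inner product in (2) is
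$$p_2\,\psi'(\cos\beta)\sin^2\beta\,\langle\tilde f_1,\tilde f_2\rangle>0.$$
Also $\bar{\mathcal R}\to\psi(1)$ as $\beta\to0$. This settles the frozen case.

For a trainable backbone, consider $(s\bar W,\bar\vartheta)$ as $s\downarrow0$. The derivative $Dz$ and the vector $s\nabla\bar{\mathcal R}$ converge to those of the frozen model at $\bar W$, with zero $\vartheta$ components. So Definition 1 holds for small $s$.

For the converse, write $c_j=\cos\angle(W\tilde f_j,a)$. Then
$$\Delta\langle a,W\tilde f_i\rangle=\eta\sum_jp_j|\psi'(c_j)|\frac{1-c_j^2}{\|W\tilde f_j\|}\langle\tilde f_j,\tilde f_i\rangle\ge0.$$
All activation norms are thus bounded below along all steps, independently of $\eta$. The Hessian is bounded there, and the descent lemma applies. □

## Appendix C Detailed Proof for Perpetual Spikes

We use the notation of Section 5.3. The map $F$ is analytic on $\{W:Wx_i\ne0\ \forall i\}$, which is connected because $k\ge2$. Along rays, $\det DF\to1$, so $\det DF$ vanishes only on a null set. Preimages of null sets are therefore null. Hence almost every orbit is defined forever and avoids any given null set at all times.

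### Proof of Lemma 9

On $Q$, the derivative $DF$ is within $O(\delta)+o(1)$ of the reflection $(\rho,b,V)\mapsto(\rho,-b,V)$. If two points of $Q$ have the same image, their $V$ components differ by $O(1/R_K)$. The constraints on $z$ are convex, so $DF$ is within $1/2$ of the reflection on the segment joining them. The two points must then coincide.

Dropping $G$ changes $\log|\det DF|$ by $O(R^{-2})$. Without $G$, each of the $k-2$ angular directions of $b$ is multiplied by $\mu$. In the variables $(\rho,\|b\|)$, the Jacobian of (5) is
$$\begin{pmatrix}1-3q/\rho^2+O(q^2)&2\|b\|\rho^{-3}(1+O(q))\\-2\|b\|\rho^{-3}(1+O(q))&\mu+(\kappa-3)q/\rho^2+O(q^2)\end{pmatrix}.$$
We have $\rho^{-2}=2+O(\delta)$ and $\mu=1+O(\delta)$. The determinant is therefore
$$\mu\big[1+(-6+2(\kappa-3)+16+O(\delta))q\big]=\mu\big[1+(4+2\kappa+O(\delta))q\big].$$
The constants depend only on $\psi$. Since $\kappa\ge0$, the claim follows for small $\delta$. □

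### Proof of Lemma 10

**The orbit enters $Q$ and stays there.** By (5) and $\theta_t\le\theta_0$,
$$\rho'-\rho\le\tau_0\,\frac{m\|b\|}{\rho^2}\le\tau_0(\|b\|+\|b'\|+\|g\|)\le\tau_0^2(\rho+\rho')+\|g\|.\tag{C1}$$
Use Lemma 8 with $M=2$ and $f=\|g\|$. Since $|m-1|\ll\delta$, part 1 applies when $\rho\ge\rho_*+\delta/2$, and part 2 applies when $\rho\le\rho_*-\delta/2$. For small $\nu$ and large $R_K$, they give
$$\Delta\sqrt{H_+}\le-\varepsilon/8\qquad\text{and}\qquad\Delta H_-\le-\varepsilon/2,$$
respectively.

If the orbit starts above $\rho_*+\delta/2$, it moves $V$ by $O(\varepsilon)$ per step, hence by $O(\rho_0)$ in total while it remains above. Meanwhile $\rho_t\le2\rho_0$. Thus $r/R$ stays small, the estimates remain valid, and the orbit falls below $\rho_*+\delta/2$. By (C1), each later excursion above this level starts below $\rho_*+0.6\delta$. Monotonicity of $H_+$ keeps it below $\rho_*+\delta$.

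Suppose $\rho\le\rho_*-\delta$ at some time. For $\rho\le1$ we have $\rho-\delta/2\le H_-\le\rho$. By (C1) and induction, $\rho$ then stays at most $\rho_*-\delta/2$, and $H_-\to-\infty$. This contradicts $\rho>0$.

It now suffices to show that the set $Z$ of points whose whole orbit lies in $Q$ is null.

**The amplitude.** Write $\varepsilon(V)$ for the value of $\varepsilon$ at $(0,V)$. Apply Lemma 7 with:

- $s=(\rho,V)$, centered at $(\rho_*,V_t)$, in the norm $\max(|\rho|,\|V\|/\sqrt{R_t})$;
- $r_0=1/10$, $M_1=1$, and small parameter $2\varepsilon(V_t)$.

The hypotheses follow from (6). Indeed, $\|S(0,s)\|\le\varepsilon(V_t)+O(R^{-3/2})$ and $N=\rho^2I+O(R^{-2})$ with $|\rho|<0.91$. The radius $r_1$ depends only on $\psi$.

The functions $\sigma_j$ do not depend on the center. We may thus define
$$\xi=b-\sigma_{j(V)}(\rho,V),\qquad j(V)=\lfloor1/(400\,\varepsilon(V))\rfloor.$$
The index changes by at most one per step, at a cost $O(2^{-j}\varepsilon)$.

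The map $Y_0(b)=(1-m/\rho^2)b$ is odd, so $D^2Y_0(0)=0$. Consequently
$$Y_0(\sigma+\xi)-Y_0(\sigma)=Y_0(\xi)+O\big(\|\sigma\|\|\xi\|(\|\sigma\|+\|\xi\|)\big).$$
Moreover $\|\xi\|^2/\rho^2=q+O(\|\xi\|/R+R^{-2})$, and $\|\xi\|/R+R^{-2}=o(1)(q+\varepsilon)$. Substituting into (3) gives
$$\|\xi'\|\le\big(\mu+o(1)(q+\varepsilon)\big)\|\xi\|+e^{-c_0/\varepsilon},\qquad c_0=10^{-3}.\tag{C2}$$
The constant $c_0$ is absolute, which is what makes $h_\psi$ independent of the data.

**The amplitude is never too small.** Consider an orbit in $Z$, and call a time *active* if $q\ge\varepsilon/4$. At an active time, $\|\xi\|\ge\sqrt\varepsilon/4$.

Fix $t$ and put $L=\lceil5\delta/\varepsilon_t\rceil$. Over the next $L$ steps, $\varepsilon=(1+o(1))\varepsilon_t$ and $\rho$ changes by at most $2\delta$. By (5), the average of $mq/\rho$ is at least $(0.6-o(1))\varepsilon_t$. Since $m/\rho\le2$, one of these times is active. As $\mu\le1+O(\delta)$, (C2) yields
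$$\sqrt{\varepsilon_t}/5\le e^{C_\psi\delta^2/\varepsilon_t}\big(\|\xi_t\|+Le^{-0.9c_0/\varepsilon_t}\big),$$
where $C_\psi$ depends only on $\psi$. Choose $\delta$ with $C_\psi\delta^2\le c_0/4$. Then $\|\xi_t\|\ge e^{-c_0/(2\varepsilon_t)}$ for every $t$. The additive term in (C2) is thus negligible, and
$$\log\mu\ge\log\frac{\|\xi'\|}{\|\xi\|}-o(1)(q+\varepsilon).\tag{C3}$$

**The volume.** Summing (5) gives $\sum_{t<T}q_t\ge\frac12\sum_{t<T}\varepsilon_t-1$. Combine this with Lemma 9 and (C3). For large $R_K$,
$$\log|\det D(F^T)|\ge(k-1)\log\frac{\|\xi_T\|}{\|\xi_0\|}+\sum_{t<T}\varepsilon_t-3,$$
where $F^T$ is the $T$-th iterate.

Fix an integer $R_{\max}$. Let $Z_T$ consist of the points of $Z$ with $R_0\le R_{\max}$ for which $T$ is active. Uniformly on these sets, $R_t=O(\sqrt{1+t})$ and $\|\xi_0\|\le1$. Hence $|\det D(F^T)|\ge e^{c\sqrt T}$ on $Z_T$ for large $T$.

The map $F^T$ is injective on $Z_T$, and its image lies in a ball of radius $O(\sqrt T)$. Changing variables gives
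$$\operatorname{vol}(Z_T)\le CT^{kd/2}e^{-c\sqrt T}.$$
This is summable in $T$. Every point of $Z$ with $R_0\le R_{\max}$ lies in infinitely many $Z_T$. By the Borel–Cantelli lemma and a union over $R_{\max}$, the set $Z$ is null. □

### Proof of Lemma 11

Shrink the interval so that $\theta\in[\theta_0/2,\theta_0]$ at all interior times. If $\theta\le\theta_0$ and $\rho\ge1$, then (5) and $\rho\|g\|\le\tau_0/4$ give
$$\|b'\|\le\Big(1-\frac1{2\rho^2}\Big)\tau_0\rho+\|g\|\le\tau_0(\rho-\|g\|)\le\tau_0\rho'.$$
Thus $\rho_{t_b-1}<1$. At interior times, (4) gives $\Delta\rho\ge\sin^2(\theta_0/2)/(2r)>0$. All these times therefore have $0<\rho<1$ and $r\le2$. It follows that $t_b-t_a\le T_0:=2+4/\sin^2(\theta_0/2)$. We may take
$$h_\psi=\frac{\psi(\cos\theta_0)-\psi(\cos(\theta_0/2))}{T_0}.\qquad\square$$

### Proof of Lemma 12

Let $\hat z=z/r$. Since $\Lambda$ is convex in $z$,
$$\Delta\Lambda\ge\langle2\hat z+a,-\nabla\varphi-g\rangle=\frac{\omega\sin^2\theta}r+\varepsilon-2\langle g,\hat z+a\rangle.\tag{C4}$$
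By (6), $\|g\|=O(\varepsilon)$. If $\hat z$ is close enough to $-a$, the right side is at least $\varepsilon/2$. For all other $\theta\ge\theta_1$, the first term is at least $c/(\nu R)$, which gives the same bound for small $\nu$.

For the gradient bound, decrease $\theta_1$ if necessary. When $\theta<\theta_1$, we have $\langle\hat z,\nabla\varphi+g\rangle=\langle\hat z,g\rangle\ge\varepsilon/2$. When $\theta\ge\theta_1$, use the lower bound on the inner product in (C4) and $\|2\hat z+a\|\le3$. □

### Proof of Theorem 4

Condition (2) is open in $V$. Enlarge the given set to a compact neighborhood $K$ that still consists of collapse points. Let $\mathcal N$ be defined by $V/R\in K$ and $r\le\nu R$, with $\nu$ small.

(1) If $\|W_t\|$ were bounded, Lemma 12 would bound the gradient below, contradicting (1). Hence $R_t\to\infty$. By Lemma 10, almost every such orbit has $\theta_t>\theta_0$ infinitely often.

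Suppose that $\theta_t\ge\theta_1:=\theta_0/2$ for all large $t$. Lemma 12 gives $\Delta\Lambda\ge c/R$, while (4) gives $\Delta R\le C\nu/R$ for large $t$. Here $c,C$ do not depend on $\nu$. So $\Lambda-cR/(C\nu)$ is eventually nondecreasing. But $\Lambda\le3\nu R$, so for small $\nu$ this quantity tends to $-\infty$, a contradiction.

Thus $\theta_t<\theta_0/2$ infinitely often as well. Since $r\|g\|=O(\nu)$, Lemma 11 applies infinitely many times.

(2) Countably many compact sets cover the unit-norm collapse points, so one null set suffices for all limits. Now $r_t/R_t\to0$, and the preceding argument applies to every $\theta_1>0$. Hence $\liminf\theta_t=0$. The losses of the other samples converge, which gives both conclusions. □

### Proof of Corollary 5

Rescale the signed inputs $\tilde x_i=y_ix_i$ by positive factors so that they sum to zero. This leaves the risk unchanged. Let $r_i=\|W\tilde x_i\|$ and $c_i=\cos\angle(W\tilde x_i,a)$. Then $\sum r_ic_i=0$, and the $r_i$ satisfy the triangle inequalities.

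Order the indices so that $c_{(1)}\ge c_{(2)}\ge c_{(3)}$. If $c_{(2)}+c_{(3)}>0$, then $c_{(2)}>0$ and
$$0=\sum r_ic_i\ge(r_{(1)}+r_{(2)})c_{(2)}+r_{(3)}c_{(3)}\ge r_{(3)}(c_{(2)}+c_{(3)})>0.$$
So $c_{(2)}+c_{(3)}\le0$. Convexity and monotonicity give
$$\mathcal R=\tfrac14\psi(c_1)+\tfrac14\sum_i\psi(c_i)\ge\tfrac12\psi(1)+\tfrac12\psi(0).$$
By strict convexity, approaching this bound forces $(c_1,c_2,c_3)\to(1,0,0)$, and hence $r_1/\|W\|\to0$. All limits of normalized minimizing sequences then lie in the compact set
$$\{\bar W:\ \|\bar W\|=1,\ \bar W\tilde x_1=0,\ \bar W^Ta=0\}.$$
The bound is indeed approached, along $\bar W+sa\tilde x_1^T$ as $s\downarrow0$. On this set, the inner product in (2) equals $|\psi'(0)|\|\tilde x_1\|^2/(4r_2)>0$. So it consists of collapse points.

For small $c$, the inequality $\mathcal R(W)<\inf\mathcal R+c$ thus implies $W/\|W\|\in\mathcal N$ and $\ell_1(W)<\psi(1)+h_\psi$. By Theorem 4(1), almost no orbit satisfies it for all large $t$. □

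### Proof of Theorem 6

**The two samples.** By Assumption 2, there are nonparallel vectors $v_j=\bar Vx_j^\circ$, $j=1,2$, with $\langle v_j,a\rangle>0$. For a small $\zeta>0$ with $4\zeta<\min_j\langle v_j,a\rangle$, take inputs $(1,x_j^\circ)$ and targets
$$a_j^\circ=\frac{v_j-\zeta a}{\|v_j-\zeta a\|}.$$
Let $P(z,V)$ be the sum of their losses. Then $G=c_BB+\lambda_1P$, where $c_B>0$ is fixed and $\lambda_1\asymp\lambda$. In particular, $g=\lambda_1\nabla_zP$.

Let $K$ be the set of unit $V$ with $\|V-\bar V\|\le d_0$ and $B(V)\le B(\bar V)+\zeta_1$. By the Łojasiewicz inequality, critical points of $B$ close to $\bar V$ have the same value as $\bar V$. So for small $d_0$, the only critical point in $K$ is $\bar V$. Choose $0<\zeta_1\le\varsigma/4$ so that $K$ lies within $d_0/2$ of $\bar V$. Define
$$\mathcal D=\{V/R\in K,\ \rho\ge-3\zeta R\},\qquad U=\operatorname{int}\mathcal D.$$
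On $\mathcal D$, the activations $z_j=z+Vx_j^\circ$ satisfy $\langle z_j,a\rangle\ge\zeta R$, and hence $\|z_j\|\ge c(r+R)$. Thus
$$\nabla^iP=O\big((r+R)^{-i}\big).\tag{C5}$$

**Three sign conditions.** We claim that, for small $\zeta$ and then small $d_0$, there are $M\ge1$ and $\gamma>0$, independent of $\lambda$, such that on $\mathcal D$:

- (a) $\langle g,z\rangle>0$ if $r\ge MR$.
- (b) $\langle g,a-3\zeta z/R\rangle<0$ if $\sin\theta\le\gamma$ and $\rho\le-2\zeta R$.
- (c) $\langle g,z\rangle>0$ if $\sin\theta\le\gamma$ and $0<\rho\le MR$. Moreover $(0,V)$ is a collapse point for all $V\in K$.

For (a), Euler's identity gives $\langle\nabla_zP,z\rangle=-\langle\nabla_VP,V\rangle$. As $r/R\to\infty$, this quantity times $r/R$ converges uniformly to
$$\sum_j|\psi'(\langle a_j^\circ,\hat z\rangle)|\,\big\langle a_j^\circ,(I-\hat z\hat z^T)Vx_j^\circ/R\big\rangle.$$
At $\zeta=0$ and $V/R=\bar V$, the sum is at least $|\psi'(1)|\sum_j\|v_j\|\sin^2\angle(z,v_j)$. This is uniformly positive because $v_1,v_2$ are not parallel. Continuity proves (a).

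For (b) and (c), first take $V=\bar V$ and $z=\rho a$. Then $z_j=(\rho+\zeta)a+(v_j-\zeta a)$. Each sample's gradient is orthogonal to its activation, so
$$(\rho+\zeta)\langle\nabla_zP,a\rangle=\sum_j\frac{\|v_j-\zeta a\|}{\|z_j\|}\,\big|\psi'(\cos\angle(z_j,a_j^\circ))\big|\sin^2\angle(z_j,a_j^\circ).$$
The right side is positive for $\rho\ne-\zeta$, since some $v_j$ is not parallel to $a$. Thus $\langle g,a\rangle$ has the sign of $\rho+\zeta$. Compactness and continuity give (b) and (c).

We now take $\lambda$ small and then the initial norm $R_0$ large. In the original units, the latter is the condition $\|V_0\|^2>C\eta$.

**The orbit stays in $\mathcal D$.** We prove this by induction, together with $R_t\ge R_0/(2M+2)$. No bound on the size of the steps in $z$ is needed.

*The norm.* If $r\ge MR$, then $R'\ge R$ by (a) and (4). Otherwise (1) gives $R\ge\|W\|/(M+1)\ge R_0/(M+1)$, and one step changes $R$ by $O(1/R)$.

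*The direction of $V$.* Since $\nabla^2B=O(R^{-2})$,
$$c_B\,\Delta B\le-\tfrac12\|c_B\nabla B\|^2+\tfrac12\|\lambda_1\nabla_VP\|^2.$$
Where $B\ge B(\bar V)+\zeta_1/2$, we have $\|\nabla B\|\ge c/R$, so $B$ decreases for small $\lambda$. Elsewhere, $\Delta B=O(R^{-2})\le\zeta_1/2$. The direction $V/R$ moves by $O(R^{-2})$ and therefore remains in $K$.

*The constraint on $\rho$.* By (4) and convexity of the norm,
$$\Delta(\rho+3\zeta R)\ge\frac{\omega\sin^2\theta}r-\langle g,a-3\zeta z/R\rangle.$$
The last inner product is $O(\lambda/(r+R))$, by (C5) and Euler's identity. If $\rho\le-2\zeta R$, the right side is positive: use (b) when $\sin\theta\le\gamma$, and the smallness of $\lambda$ otherwise. If $\rho>-2\zeta R$, the new value of $\rho+3\zeta R$ is at least $\zeta R-O(1/R)>0$.

**The activation collapses infinitely often.** Choose $r_+\ge1$ so that the Hessian of $\varphi+G$ has norm at most $1/2$ along every step that starts with $r\ge r_+$. Suppose that $r_t\ge r_+$ for all large $t$.

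Each such step lowers the loss by at least half the squared gradient norm. By (1), the orbit is bounded, and it eventually stays in a compact set where the loss is analytic. A gradient sequence with these properties converges to a critical point (Absil et al. 2005).

At that point $\nabla\varphi=-g$. Hence $\langle g,z\rangle=0$ and $\sin\theta\le r\|g\|=O(\lambda)$. Conditions (a) and (c) exclude $\rho>0$, so $\theta$ is close to $\pi$. There $\nabla^2\varphi$ has an eigenvalue at most $-c/r^2$, while $\nabla_z^2G=O(\lambda/r^2)$. Thus $DF$ is invertible and has an eigenvalue larger than $1$.

By the center-stable manifold theorem (Shub 1987, Theorem III.7), all orbits that stay in a small neighborhood of such a fixed point lie on a submanifold of positive codimension. As in Panageas and Piliouras (2017), countably many such neighborhoods cover these fixed points. The orbits that converge to them therefore form a null set. So almost every orbit has $r_t<r_+$ infinitely often.

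**The sample realigns infinitely often.** Choose $\theta_1\in(0,\theta_0/2]$ with $\psi(\cos\theta_1)-\psi(1)\le\varsigma/4$. Suppose $\theta_t\ge\theta_1$ for all large $t$. For large $R_0$, Lemma 12 gives $\Delta\Lambda\ge c/R$ whenever $\Lambda\le3r_++2$. At all times, (C4) gives $\Delta\Lambda\ge-3\|g\|\ge-1$.

Since $\sum_t1/R_t=\infty$, the quantity $\Lambda$ eventually exceeds $3r_++1$ and stays above that level. This forces $r_t>r_+$, a contradiction. Hence $\theta_t<\theta_1$ infinitely often.

**The sample spikes infinitely often.** Suppose $\theta_t\le\theta_0$ for all large $t$. At a late time with $r_t<r_+\le\nu R_t$, the orbit lies in the null set of Lemma 10. So almost every orbit has $\theta_t>\theta_0$ infinitely often. By (C5), $r\|g\|=O(\lambda)$ throughout $\mathcal D$. Lemma 11 then gives infinitely many steps with $\Delta\ell_1\ge h_\psi$.

Finally, on $\mathcal D$ and for small $\lambda$,
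$$\big|\mathcal R-\mathcal R^\circ-p(\ell_1-\psi(1))\big|\le\zeta_1+O(\lambda)\le\varsigma/2.$$
The realignment times give the first conclusion, and the jumps give the second. □
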